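\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Init}{\mathit{Init}}
\newcommand{\Unsafe}{\mathit{Unsafe}}

\begin{document}
\title{Finite countermodels from regular inductive invariants:
a short proof for parameterized tree systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit Lisitsa's theorem that the finite countermodel method is
complete relative to regular tree model checking. As printed, the
theorem is false: it does not require the separating regular language
to be closed under transitions, and we give a counterexample. With this
requirement added, we prove the theorem in a few lines by writing down
the countermodel explicitly. The converse also holds, so the corrected
hypothesis is the weakest possible. A variant of the construction
proves Lisitsa's second completeness theorem, for monotonic abstraction
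of binary tree systems (with rules matched as in his translation),
under its original hypotheses.
\end{abstract}

\section{Finite Countermodels and Invariants}

Safety of parameterized systems is undecidable, so automated methods
for it are compared by the sets of instances on which they succeed. The
finite countermodel method (FCM) describes a system by first-order
axioms $\Phi$ and a violation of safety by a sentence $\psi$. It
succeeds when $\Phi\land\neg\psi$ has a finite model.

The main theorem of Lisitsa \cite[Theorem~1]{L11} compares FCM with
regular tree model checking (RTMC). It asserts that a finite
countermodel exists whenever some regular tree language contains all
reachable trees and no unsafe ones. This statement cannot be proved as
it stands: Section~\ref{sec:case} refutes it. The language has to be
\emph{inductive}, that is, closed under transitions. We prove the
corrected statement as an equivalence (Theorem~\ref{th:rtmc}), so our
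proof covers every instance for which the conclusion of
\cite[Theorem~1]{L11} is true. The translation into logic is unchanged.

The simplification lies in the choice of the model. In \cite{L11} all
predicates are least fixed points, and one then has to find out what
these contain. But the predicate $R$ that stands for reachability need
not resemble reachability. It can be read as
\begin{center}
``if $x$ is in the invariant, then so is $y$''.
\end{center}
This relation is reflexive and transitive for free. The construction
needs no fixed points, no minimality argument and no induction.

In Section~\ref{sec:mono} we use the same implication, now in every
context, to prove completeness relative to monotonic abstraction for
binary tree systems \cite[Theorem~2]{L11}. With rules matched as in the
translation of \cite{L11}, that theorem needs no additional hypothesis.

\subsection{Preliminaries}

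Square brackets denote interpretations in a first-order model. For a
set $X$ and a binary relation $S$ we put
$X\star S=\{y\mid (x,y)\in S\text{ for some }x\in X\}$, and $S^{*}$ is
the reflexive and transitive closure of $S$. We take definitions from
\cite{L11} but use none of its results.

\section{Regular Tree Model Checking}

\subsection{Trees, Automata and Transducers}

We identify trees over a finite ranked alphabet $\Sigma$ with ground
terms. A \emph{tree automaton} $A=(Q_A,F_A,\delta_A)$ has a finite set
of states $Q_A$, final states $F_A\subseteq Q_A$, and rules
$(q_1,\dots,q_p)\to^{f}q$, where $f$ has arity $p\ge0$. We write
$f(t_1,\dots,t_p)\Rightarrow_A q$ if there is such a rule with
$t_i\Rightarrow_A q_i$ for all $i$. The \emph{regular} languages are
those of the form
$L(A)=\{t\mid t\Rightarrow_A q\text{ for some }q\in F_A\}$.

A \emph{transducer} $D$ is an automaton whose letters are pairs of
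symbols of equal arity. A tree over these letters is the same thing as
a pair of trees over $\Sigma$ of equal shape. Thus $L(D)$ is a binary
relation, also written $R_D$.

A \emph{finite algebra} is a finite set $M$ with an operation
$[f]\colon M^p\to M$ for each symbol $f$ of arity $p$. It gives each
tree $t$ a value $[t]$, and for $F\subseteq M$ we say that $(M,F)$
\emph{recognizes} $\{t\mid[t]\in F\}$. We use two textbook facts
\cite[Chapter~1]{TATA}.
\begin{itemize}
\item A language is regular iff it is recognized by a finite algebra,
that is, by a complete deterministic automaton.
\item Regular languages are closed under Boolean operations, and under
images and preimages by arity-preserving relabellings.
\end{itemize}
The values $[t]$ do not change if we add elements to $M$ and extend the
operations arbitrarily, or if we delete the elements that are not
values of trees.

\subsection{Safety and Inductive Invariants}

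\begin{problem}\label{pr:rtmc}
For automata $A_I$, $A_U$ and a transducer $D$, decide whether the
system is \emph{safe}, meaning that
$(L(A_I)\star R_D^{*})\cap L(A_U)=\emptyset$.
\end{problem}

\begin{definition}
An \emph{inductive invariant} for an instance of Problem~\ref{pr:rtmc}
is a set of trees $V$ such that
\begin{equation}\label{eq:inv}
L(A_I)\subseteq V,\qquad L(A_U)\cap V=\emptyset,\qquad
V\star R_D\subseteq V.
\end{equation}
\end{definition}

\section{From Inductive Invariants to FCM}

Fix an instance of Problem~\ref{pr:rtmc}, with disjoint state sets. The
vocabulary has the symbols of $\Sigma$, a constant for each state, and
two predicates for each $A\in\{A_I,A_U,D\}$:
\[
\begin{array}{l|c@{\quad}c@{\quad}c}
A & A_I & A_U & D\\ \hline
\text{run predicate }P_A & \ \Init^{(2)} & \Unsafe^{(2)} & T\\
\text{acceptance predicate }G_A\ & \ \Init^{(1)} & \Unsafe^{(1)} & R
\end{array}
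\]
To treat the three automata together, let $\bar x$ be one variable for
$A_I$ and $A_U$, and a pair of variables for $D$. A letter of $D$ acts
on pairs componentwise, and the value of a pair of trees is the pair of
their values. The set $\Phi$ consists of the universal closures of the
following formulae.
\begin{enumerate}
\item \textbf{Run axioms.} For each $A$ and each rule
$(q_1,\dots,q_p)\to^{f}q$ of $A$, $p\ge0$,
\[
P_A(\bar x_1,q_1)\land\dots\land P_A(\bar x_p,q_p)\to
P_A(f(\bar x_1,\dots,\bar x_p),q).
\]
\item \textbf{Acceptance axioms.} For each $A$,
$\ \bigl(\bigvee_{q\in F_A}P_A(\bar x,q)\bigr)\to G_A(\bar x)$.
\item \textbf{Preorder axioms.} $R(x,x)$ and
$R(x,y)\land R(y,z)\to R(x,z)$.
\end{enumerate}
These are exactly the clauses of \cite[Section~3]{L11}: the first group
is 1, 2, 4, 5, 7, 8, the second is 3, 6, 9, and the third is 10, 11.
Put
\[
\psi=\exists x\exists y\,
\bigl(\Init^{(1)}(x)\land R(x,y)\land\Unsafe^{(1)}(y)\bigr).
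\]
A \emph{countermodel} is a model of $\Phi\land\neg\psi$.

\subsection{Relative Completeness with Respect to RTMC}

\begin{theorem}[relative completeness, corrected]\label{th:rtmc}
If an instance of Problem~\ref{pr:rtmc} has a regular inductive
invariant, then it has a finite countermodel. The converse also holds.
\end{theorem}

\begin{proof}
Let $(M,F)$ recognize the invariant $V$. Add the states of the three
automata to $M$ as new elements, each named by its own constant, and
put
\begin{gather*}
[\Init^{(1)}]=F,\qquad [\Unsafe^{(1)}]=M\setminus F,\qquad
[R]=\{(x,y)\mid x\in F\text{ implies }y\in F\},\\
[P_A]=\{([t],q)\mid t\Rightarrow_A q\}.
\end{gather*}
\begin{enumerate}
\item The premises of a run axiom provide $t_i$ with $[t_i]=\bar x_i$
and $t_i\Rightarrow_A q_i$. Then $f(t_1,\dots,t_p)$ witnesses its
conclusion.
\item The acceptance axiom for $A$ says that $[t]\in[G_A]$ for all
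$t\in L(A)$. For $A=A_I,A_U,D$ these are the three conditions
\eqref{eq:inv}.
\item Implication is reflexive and transitive, so the preorder axioms
hold.
\end{enumerate}
No pair in $[R]$ leads from $F$ to $M\setminus F$, so $\psi$ is false.
This proves the first claim.

\medskip
For the converse, take a finite countermodel, put
$F=[\Init^{(1)}]\star[R]$, and let $V$ be the regular language
$\{t\mid[t]\in F\}$. By the run axioms and induction on $t$, if
$t\Rightarrow_A q$ then $([t],[q])\in[P_A]$. By the acceptance axioms,
$[t]\in[G_A]$ for all $t\in L(A)$. The three conditions \eqref{eq:inv}
now follow from reflexivity, $\neg\psi$ and transitivity, respectively.
\qed
\end{proof}

So FCM succeeds whenever an RTMC procedure proves safety by reaching a
regular set that is closed under transitions. In particular, it
succeeds on every safe instance whose reachable set is regular. For
procedures that compute a transducer instead of a set, we have the
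following.

\begin{corollary}\label{cor:transducer}
Let $E$ be a transducer such that $R_E$ is transitive and contains
$R_D^{*}$, for example $R_E=R_D^{*}$. If
$(L(A_I)\star R_E)\cap L(A_U)=\emptyset$, then there is a finite
countermodel.
\end{corollary}

\begin{proof}
Let $V=L(A_I)\star R_E=\pi_2(L(E)\cap\pi_1^{-1}(L(A_I)))$, where
$\pi_1,\pi_2$ are the projections. These are relabellings, so $V$ is
regular. It contains $L(A_I)$ because $R_E$ is reflexive, it misses
$L(A_U)$ by assumption, and
$V\star R_D\subseteq V\star R_E\subseteq V$ by transitivity. Apply
Theorem~\ref{th:rtmc}. \qed
\end{proof}

\section{A Case Study: Inductiveness Cannot Be Dropped}\label{sec:case}

The hypothesis printed in \cite[Theorem~1]{L11} is that some regular
$\mathcal R$ satisfies
\begin{equation}\label{eq:printed}
L(A_I)\star R_D^{*}\subseteq\mathcal R,\qquad
\mathcal R\cap L(A_U)=\emptyset.
\end{equation}
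Every safe instance has this property: take the complement of $L(A_U)$.

\begin{proposition}\label{prop:false}
There is an instance of Problem~\ref{pr:rtmc} that satisfies
\eqref{eq:printed} for a regular $\mathcal R$ and has no finite
countermodel.
\end{proposition}

\begin{proof}
Take unary symbols $a,b$ and a constant $e$, and write the tree
$c_1(\cdots c_n(e)\cdots)$ as the word $c_1\cdots c_n$. Let
\[
L(A_I)=(ab)^{*},\qquad L(A_U)=a^{+}(ab)^{*}.
\]
Let $D$ have states $q,q_a,q_b$, of which only $q$ is final, and rules
\[
\to^{(e,e)}q,\qquad q\to^{(c,c)}q,\qquad q\to^{(c,d)}q_c,\qquad
q_c\to^{(d,c)}q
\]
for $\{c,d\}=\{a,b\}$. A step swaps any number of disjoint pairs of
adjacent letters, so the words reachable from a word are its
permutations. Initial words have equally many $a$'s and $b$'s, and
unsafe words do not. Hence the instance is safe and satisfies
\eqref{eq:printed}.

Suppose it has a finite countermodel. By Theorem~\ref{th:rtmc}, some
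finite algebra recognizes an inductive invariant $V$. Choose $m<n$ with
$[b^m]=[b^n]$. Then $[a^nb^m]=[a^nb^n]$, and so
\[
(ab)^n\in V\ \Longrightarrow\ a^nb^n\in V\ \Longrightarrow\
a^nb^m\in V\ \Longrightarrow\ a^{n-m}(ab)^m\in V.
\]
The first word is initial and the last is unsafe, a contradiction. \qed
\end{proof}

The faulty step in \cite{L11} is the first of the seven that end the
proof. It claims that, by minimality, every element of
$[\Init^{(1)}]\star[R]$ is the value of a reachable tree. In a finite
model, however, transitivity also joins two computations when the end
of one merely has the same value as the start of the other. Above, this
happens at $a^nb^n$ and $a^nb^m$.

The example also shows that transitivity cannot simply be deleted from
Corollary~\ref{cor:transducer}. All other assumptions hold when $E$
accepts the pairs of equal shape outside $L(A_I)\times L(A_U)$.

\section{Monotonic Abstraction and FCM}\label{sec:mono}

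The proof of \cite[Theorem~2]{L11} makes the same appeal to minimality.
Here the statement is correct, because backward reachability does
supply an inductive invariant.

\subsection{Parameterized Tree Systems}

Let $Q$ be a finite set of local states. We use terms built from a
constant $e$ and binary symbols $f_q$, $q\in Q$. The set $C$ of
\emph{configurations} is the least set that contains every $f_q(e,e)$
and is closed under every $f_q$. It is regular, and it encodes the
$Q$-labelled trees in which each node has zero or two children.

A system $\mathcal P$ has finitely many rules. Each is a tree labelled
by pairs of local states, with at most two children per node. A rule
gives pairs of terms $(\ell,r)$: the term $\ell$ carries the first
labels, $r$ carries the second, and each missing child becomes a fresh
variable, the same in $\ell$ and $r$. An only child may be placed on
either side, as in the translation and the token example of \cite{L11}.

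A \emph{context} $c$ is a term with one hole $\Box$ and no variables.
The steps of $\mathcal P$ are
$c(\ell\sigma)\Rightarrow_{\mathcal P}c(r\sigma)$, where $c$ is a
context and $\sigma$ a ground substitution. Steps preserve shape, so
they neither enter nor leave $C$.

The \emph{embedding} $\preceq$ is the least relation on ground terms
such that
\begin{itemize}
\item $e\preceq t$ for all $t$;
\item $s\preceq f_q(t_0,t_1)$ if $s\preceq t_0$ or $s\preceq t_1$;
\item $f_q(s_0,s_1)\preceq f_q(t_0,t_1)$ if $s_0\preceq t_0$ and
$s_1\preceq t_1$.
\end{itemize}
A \emph{finitely based} set consists of all configurations that embed
at least one of finitely many \emph{generators}.

Let $\Init\subseteq C$ be regular and $\Unsafe\subseteq C$ finitely
based. The \emph{monotonic abstraction} \cite{PTS} allows a step from
$s$ to $t$ if $s'\Rightarrow_{\mathcal P}t$ for some $s'\preceq s$. The
backward algorithm starts with $U_0=\Unsafe$ and obtains $U_{i+1}$ from
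$U_i$ by adding the configurations with an abstract step into $U_i$. It
stores each $U_i$ by a finite set of generators, and returns $U=U_n$
once $U_{n+1}=U_n$.

\subsection{From Tree Systems to FCM}

Let $A_I,A_U$ be automata with $L(A_I)\cap C=\Init$ and
$L(A_U)\cap C=\Unsafe$. The translation $\Phi'$ of
\cite[Section~5.2]{L11} consists of the universal closures of:
\begin{enumerate}
\item \textbf{Rewriting axioms.} $R(\ell,r)$ for all pairs $(\ell,r)$
given by the rules.
\item \textbf{Preorder axioms} for $R$, as before.
\item \textbf{Congruence axioms.}
$R(x,y)\land R(z,v)\to R(f_q(x,z),f_q(y,v))$ for $q\in Q$.
\item \textbf{Automata axioms.} For $A_I$ these are
\begin{itemize}
\item $I_\theta(f_q(e,e))$ for rules $\to^{e}\theta'$ and
$(\theta',\theta')\to^{f_q}\theta$;
\item $I_{\theta_1}(x)\land I_{\theta_2}(y)\to I_\theta(f_q(x,y))$ for
rules $(\theta_1,\theta_2)\to^{f_q}\theta$;
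\item $\bigl(\bigvee_{\theta\in F_{A_I}}I_\theta(x)\bigr)\to\Init(x)$.
\end{itemize}
For $A_U$ they are the same, with predicates $U_\theta$ and $\Unsafe$.
\end{enumerate}
Put $\psi'=\exists x\exists y\,(\Init(x)\land R(x,y)\land\Unsafe(y))$.

\begin{theorem}[relative completeness for monotonic abstraction]
\label{th:mono}
Let $\mathcal P$, $\Init$ and $\Unsafe$ be as above. If the backward
algorithm returns $U$ and $\Init\cap U=\emptyset$, then
$\Phi'\land\neg\psi'$ has a finite model.
\end{theorem}

\begin{proof}
The set $V=C\setminus U$ contains $\Init$ and misses $\Unsafe$. It is
closed under $\Rightarrow_{\mathcal P}$, since every step is an
abstract step and $U$ contains the abstract predecessors of its
elements. It is also regular. Indeed, let $B$ be the finite set of
subterms of the generators of $U$, and let
$h(t)=\{s\in B\mid s\preceq t\}$. By the definition of $\preceq$, the
set $h(f_q(t_0,t_1))$ depends only on $q$, $h(t_0)$ and $h(t_1)$. So
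$h$ is evaluation in a finite algebra, and the terms that embed no
generator form a regular language. Its intersection with $C$ is $V$.

Let $(M,F)$ recognize $V$, with every element of $M$ the value of a
term. A context $c$ induces a map $[c]\colon M\to M$. Put
\begin{gather*}
[\Init]=F,\qquad [\Unsafe]=M\setminus F,\\
[R]=\{(x,y)\mid\text{for every context }c,\ [c](x)\in F
\text{ implies }[c](y)\in F\},\\
[I_\theta]=\{[t]\mid t\in C,\ t\Rightarrow_{A_I}\theta\},\qquad
[U_\theta]=\{[t]\mid t\in C,\ t\Rightarrow_{A_U}\theta\}.
\end{gather*}
\begin{enumerate}
\item Every assignment of the variables comes from a ground
substitution $\sigma$, and $c(\ell\sigma)\in V$ implies
$c(r\sigma)\in V$. So the rewriting axioms hold.
\item The relation $[R]$ is reflexive and transitive because
implication is.
\item Let $(x,y),(z,v)\in[R]$, with $z=[s]$ and $y=[t]$. For any
context $c$, the contexts $c(f_q(\Box,s))$ and $c(f_q(t,\Box))$ give
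\[
[c]([f_q](x,z))\in F\ \Longrightarrow\ [c]([f_q](y,z))\in F\
\Longrightarrow\ [c]([f_q](y,v))\in F.
\]
So the congruence axioms hold.
\item An automata axiom of the first kind is witnessed by the
configuration $f_q(e,e)$. If $s$ and $t$ witness the premises of one of
the second kind, then $f_q(s,t)$ witnesses its conclusion. The two of
the third kind say that $\Init\subseteq V$ and
$\Unsafe\cap V=\emptyset$.
\end{enumerate}
Finally, the context $\Box$ shows that no pair in $[R]$ leads from $F$
to $M\setminus F$. Hence $\psi'$ is false. \qed
\end{proof}

\section{Related Work}

Both translations, and the use of a deterministic automaton as the
domain of the model, are due to Lisitsa \cite{L11}. The closest
precedents for our interpretations are in two of his companion papers.
For words, \cite{L10} interprets a \emph{unary} reachability predicate
by the accepting subset of a finite monoid, and keeps least fixed
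points for the automata predicates. For term rewriting, \cite{L11b}
interprets $R$ by the image of the reachability relation. We use such
images only for runs, since an image of a transitive relation need not
be transitive. Both papers state hypotheses of the form
\eqref{eq:printed}. These comparisons concern the arXiv texts. We have
not examined the proofs in the later publications \cite{L12,L15}, and
claim no priority for requiring inductiveness.

Conditions \eqref{eq:inv} are the usual notion of a regular proof of
safety in regular model checking; see Chen et al.\ \cite{CHLR}. It is
known that a safe system may have no such proof, and Boichut and H\'eam
\cite{BH} establish a limitation of this kind for rewriting.
Proposition~\ref{prop:false} is an elementary instance of that
phenomenon. Reading a regular invariant off a finite model, as in the
converse part of Theorem~\ref{th:rtmc}, is also known \cite{GL,KMF}.

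Defining a transitive relation by the properties it preserves is a
classical device, familiar from transitive filtrations in modal logic
\cite{BRV}. The relation in Theorem~\ref{th:mono} is the tree version
of the syntactic preorder of a language \cite{Pin}. Relations on
automaton states that certify closure under rewriting are studied by
Felgenhauer and Thiemann \cite{FT}. Our contribution is to use these
standard tools to replace the fixed-point constructions of \cite{L11}
by explicit models that can be checked axiom by axiom.

\section{Conclusion}

Under Lisitsa's translation of RTMC, a finite countermodel exists
exactly when a regular inductive invariant does. A regular set that
only separates reachable from unsafe trees is not enough. Given the
invariant, one obtains the model by interpreting runs by their images
and reachability by an implication. Requiring that implication in all
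contexts gives the result for monotonic abstraction.

\end{document}
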